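\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\piv}{\operatorname{pivots}}
\newcommand{\dd}{\,\mathrm d}

\title{A Pivot Rule with Polynomial Smoothed Complexity\\ from Every Starting Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analysis studies the simplex method on linear programs with $d$ variables and $n$ normalized constraints whose data carry Gaussian noise of variance $\sigma^2$. The polynomial bounds of Spielman and Teng and their successors concern algorithms that construct their own starting vertex. They do not apply to a vertex that is chosen with knowledge of the noise.

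We give a randomized pivot rule, with memory and lookahead, that needs no control over its start. Suppose that both the constraint matrix and the right-hand side are perturbed, that $\sigma\le1$, and that the objective is fixed before the noise is drawn. Every step of the rule improves the objective, and the expected \emph{maximum over all starting vertices} of the number of pivots that it computes is
$O\big(n^{5/2}d^{7}\log^3 n\,(\sigma^{-1}+\sqrt{d\log n})\big)$.
In particular, the monotone form of the polynomial Hirsch conjecture holds in expectation in this model.

The rule follows a shadow vertex path, and freezes one tight constraint whenever the path is too long. We show that each freeze exposes an unlikely event in a part of the noise on which the remaining face does not depend. The probabilities of these events multiply, which pays for a union bound over all vertices.
\end{abstract}

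\section{Introduction}

The simplex method solves a linear program (LP) by walking along edges of the feasible polyhedron. It receives a vertex as input, and a \emph{pivot rule} repeatedly selects an edge that improves the objective. The walk can be exponentially long \cite{KM72}, but it is short in practice. The leading explanation is the smoothed analysis of Spielman and Teng \cite{ST04}.

In their model an adversary fixes $\bar A\in\R^{n\times d}$, $\bar b\in\R^n$ and $c\in\R^d\setminus\{0\}$, where each row of $(\bar A,\bar b)$ has Euclidean norm at most $1$. Independent Gaussian noise of mean $0$ and variance $\sigma^2$ is then added to every entry of $\bar A$ and $\bar b$. Writing $A,b$ for the result, the \emph{smoothed LP} is
\begin{equation}\label{eq:lp}
 \max\ c^\T x \quad\text{subject to}\quad x\in P=\{x\in\R^d: Ax\le b\}.
\end{equation}
Spielman and Teng gave a simplex algorithm that solves \eqref{eq:lp} with polynomially many pivots in expectation. After the improvements in \cite{Ver09,DH18}, Huiberts, Lee and Zhang \cite{HLZ} lowered the dependence on the noise to $\sigma^{-3/2}$, and Bach and Huiberts \cite{BH25} lowered it to $\sigma^{-1/2}$.

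\paragraph{The Role of the Starting Vertex}
All of these algorithms use the shadow vertex rule \cite{GS55,Bor87}. This rule takes an auxiliary objective that is optimized at the starting vertex, moves it along a line towards $c$, and tracks the optimal vertex. The analyses require the auxiliary objective to be essentially independent of the noise. Each algorithm therefore includes a first phase that manufactures a suitable start.

The simplex method is not normally run this way. Its start comes from a heuristic, from another algorithm, or from the solution of a related LP, and so it depends on the data. Nor do the existing bounds show that short improving paths \emph{exist} from all vertices. A bound on the expected length of one path gives a failure probability of order $1/T$ for length $T$, whereas $P$ can have exponentially many vertices.

We therefore move the choice of the start inside the expectation. For a pivot rule and a vertex $u$ of $P$, let $\piv(u)$ be the number of pivots computed from $u$ until an optimal vertex or an improving ray is found. The quantity of interest is
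\[
 \E\Big[\max_{u\text{ vertex of }P}\piv(u)\Big],
\]
where the maximum is $0$ if $P$ is empty.

\subsection{Our Results}

We show that this quantity is polynomial for a new pivot rule, the \emph{freezing shadow rule} of Section~\ref{sec:rule}. The rule is randomized, it has memory, and it computes pieces of shadow paths before deciding how far to walk along them. All pivots computed in such a lookahead are counted in $\piv(u)$, whether or not they are walked. Each costs polynomially many arithmetic operations.

\begin{theorem}[Smoothed complexity from every starting vertex]\label{thm:main}
Let $n\ge d\ge2$ and $0<\sigma\le1$, and consider the smoothed LP \eqref{eq:lp} for any fixed $\bar A,\bar b,c$ as above. Almost surely, from every vertex of $P$, the freezing shadow rule walks along edges that strictly increase $c^\T x$, and it ends at an optimal vertex or finds an improving ray. Moreover,
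\begin{equation}\label{eq:main}
 \E\Big[\max_{u\text{ vertex of }P}\piv(u)\Big]
 =O\Big(n^{5/2}d^{7}\log^3 n\,\big(\sigma^{-1}+\sqrt{d\log n}\big)\Big).
\end{equation}
The expectation is over the noise and the random choices of the rule.
\end{theorem}

The starting vertex may thus depend on the noise and even on the random choices of the rule. The rule does not need to know $\sigma$, $\bar A$ or $\bar b$, and we assume nothing about boundedness or roundness of $P$.

The monotone polynomial Hirsch conjecture asks whether every vertex of an LP is joined to the optimum by an improving path of length polynomial in $n$ and $d$. Theorem~\ref{thm:main} gives its smoothed version.

\begin{corollary}[Smoothed monotone Hirsch bound]\label{cor:hirsch}
In the setting of Theorem~\ref{thm:main}, let $\Delta_c(P)$ be the least number such that every vertex has a strictly improving path of at most that length to an optimal vertex or to the origin of an improving ray. Then $\E[\Delta_c(P)]$ obeys the bound \eqref{eq:main}. So does $\E\big[\operatorname{diam}(P)\cdot 1[P\text{ is a nonempty polytope}]\big]$, where $\operatorname{diam}$ is the diameter of the vertex-edge graph.
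\end{corollary}
\begin{proof}
We have $\Delta_c(P)\le\max_u\piv(u)$. A nonempty polytope $P$ almost surely has a unique optimal vertex, and then $\operatorname{diam}(P)\le2\Delta_c(P)$.
\end{proof}

Table~\ref{tab:history} compares Theorem~\ref{thm:main} with earlier bounds. Our exponent of $1/\sigma$ is smaller than that of \cite{HLZ} and larger than that of \cite{BH25}. Our dependence on $n$ is polynomial, while theirs is polylogarithmic. We make no claim about objectives chosen after the noise, or about the classical pivot rules.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Reference} & \textbf{Expected pivots} & \textbf{Starting vertex}\\ \hline
\cite{ST04} & $\tilde O(\sigma^{-30}d^{55}n^{86})$ & Built by the algorithm\\ \hline
\cite{DH18} & $O(\sigma^{-2}d^{2}\sqrt{\log n})$ & Built by the algorithm\\ \hline
\cite{HLZ} & $O(\sigma^{-3/2}d^{13/4}\log^{5/4}n)$ & Built by the algorithm\\ \hline
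\cite{BH25} & $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ & Built by the algorithm\\ \hline\hline
This paper & $O(\sigma^{-1}d^{7}n^{5/2}\log^{3}n)$ & Worst vertex, chosen after the noise\\ \hline
\end{tabular}
\caption{Smoothed upper bounds for simplex methods. Only the term that dominates for small $\sigma$ is shown.}\label{tab:history}
\end{table}

\subsection{Related work}

\paragraph{Short Paths on Polyhedra}
For arbitrary polyhedra, quasi-polynomial bounds $n^{O(\log d)}$ are known for the diameter \cite{KK92} and for shortest improving paths \cite{Kal92b}. A single shadow path cannot give a polynomial bound: Black and Xue \cite{BX26} construct polytopes on which every shadow path from the minimizer to the maximizer is exponentially long.

\paragraph{Random and Smoothed Polyhedra}
The closest earlier results concern undirected paths on polyhedra $\{x:Ax\le\mathbf 1\}$. Narayanan, Shah and Srivastava \cite{NSS} show that, for smoothed $A$, a set containing most vertices in a certain geometric measure has polynomial diameter. They point out that shadow bounds control one pair of vertices at a time. Bonnet, Dadush, Grupel, Huiberts and Livshyts \cite{BDGHL} bound the full diameter when the rows of $A$ are uniform on the sphere and their number is exponential in $d$. Neither result gives improving paths.

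\paragraph{Sources of the Techniques}
Our split into fast and slow pivots is modelled on the edge count of \cite{HLZ}, which charges each edge either to length or to angle. We work with slacks and multipliers, as \cite{BH25} does. Using the noise of a single constraint to keep its slack away from zero goes back at least to \cite{ST04,BV04,KS06}. Holding constraints tight and optimizing over the resulting face is the basic step of the Random-Facet rule \cite{Kal92a,MSW96}. The fact that a vertex is determined by its improving constraints is familiar from McMullen's proof of the upper bound theorem \cite{McM70}. What we add is a way to choose the frozen constraints, together with an analysis in which the probabilities of successive freezes multiply.

\subsection{Proof Overview}

\paragraph{Rounds}
Call a tight constraint at a vertex $u$ \emph{improving} if relaxing it increases the objective, and let $S$ be the set of improving constraints. The vertex $u$ is the optimum of the face on which $S$ is tight. Hence at most $n^p$ vertices have $|S|=p$.

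A \emph{round} starts at $u$ and follows the shadow path whose auxiliary objective is the sum of the slacks in $S$. If the path is too long, the round \emph{freezes} a tight constraint, which then stays tight, and continues in the smaller face. Suppose that it reaches the optimum of its face after fewer than $p$ freezes. Only frozen constraints can be improving there, so $p$ has decreased, and $d$ such rounds solve the LP. By the count above, it suffices to show that $p$ freezes in one round have probability well below $n^{-p}$.

\paragraph{One Gaussian Vector per Freeze}
Let $F$ be the current face, and let $F'$ be the face obtained by freezing a constraint $k$. The slack functions on $F$ are determined by their restrictions to the affine hull of $F'$ and by one more number $g_i$ for each constraint $i$. Given the data of $F'$, the numbers $g_i$ are independent Gaussians. The rest of the round does not depend on them. We choose $k$ so that freezing it is an unlikely event for $g$, however bad $F'$ may be. Reading the round backwards, each freeze then has a fresh Gaussian vector of its own.

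\paragraph{Fast and Slow Pivots}
To choose $k$, the rule samples one pivot of the long path and looks at the rate at which the entering slack drops to zero.

If the slack drops fast, then the multiplier of the entering constraint passes through zero with a small slope. On the facet of that constraint, this multiplier is a Gaussian function of the path parameter, and such crossings are few. The rule walks to the sampled vertex and freezes the entering constraint.

If the slack drops slowly, the rule stays at its current vertex. Among the constraints that are tight there, it freezes the constraint $k$ with the largest slack at the sampled vertex. The vector $g$ of this constraint perturbs all other slacks in proportion to the slack of $k$. Slow pivots far from the facet of $k$ are therefore few as well.

The position along the path is a real parameter, so we cannot take a union bound over it. We compare its distribution with an explicit reference measure on each face. Each freeze then contributes a factor $\operatorname{poly}(n,d)/(\sigma T)$, where $T$ is the length of the lookahead.

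\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The rows of $A$ are $a_1,\dots,a_n$, and $A_I$ is the submatrix with rows in $I$. We normalize $\|c\|=1$. The \emph{slack} of constraint $i$ is $s_i(y)=b_i-a_i^\T y$, and $I(y)=\{i:s_i(y)=0\}$ is the set of constraints tight at $y$. For $W\subseteq[n]$ let
\[
 H_W=\{y\in\R^d:s_i(y)=0\text{ for all }i\in W\},\qquad F_W=P\cap H_W .
\]
For $S\subseteq[n]$ let $a_S=\sum_{j\in S}a_j$.

\subsection{Non-Degeneracy and Improving Constraints}

\begin{fact}[Non-degeneracy]\label{fact:generic}
The following hold almost surely.
\begin{enumerate}
\item Any $d$ rows of $A$ are linearly independent, and no point has $d+1$ tight constraints.
\item The vector $c$ is not in the span of $d-1$ rows of $A$.
\item For every nonempty $S$ and every $\kappa>0$, the vector $a_S+\kappa c$ is not in the span of $d-2$ rows.
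\end{enumerate}
\end{fact}
\begin{proof}
Items 1 and 2 say that certain nonzero polynomials in the data do not vanish. For item 3, let $|J|=d-2$. If $S\subseteq J$, the claim follows from item 2. Otherwise $a_S$ has a density given $A_J$, so it avoids the span of $c$ and the rows in $J$.
\end{proof}

We assume these properties from now on. For a vertex $x$, write $c=\sum_{i\in I(x)}r^x_ia_i$. All $r_i^x$ are nonzero, and
\begin{equation}\label{eq:reduced}
 c^\T y=c^\T x-\sum_{i\in I(x)}r^x_is_i(y)\qquad\text{for all }y\in\R^d .
\end{equation}
The \emph{improving set} of $x$ is $S(x)=\{i\in I(x):r^x_i<0\}$. The next fact is immediate from \eqref{eq:reduced}.

\begin{fact}[Improving sets determine vertices]\label{fact:improving}
A vertex $x$ is the unique maximizer of $c$ on $F_{S(x)}$. In particular, distinct vertices have distinct improving sets, and $x$ is optimal if $S(x)=\emptyset$.
\end{fact}

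\subsection{Shadow Paths in a Face}\label{sec:shadow}

Fix $S\subseteq[n]$ with $1\le|S|\le d$, and define
\[
 \ell(y)=\sum_{j\in S}s_j(y),\qquad \Phi_\kappa(y)=\ell(y)-\kappa\,c^\T y\quad(\kappa\ge0).
\]
The \emph{multipliers} $\lambda^x(\kappa)\in\R^{I(x)}$ of a vertex $x$ are defined by $\sum_{i\in I(x)}\lambda^x_i(\kappa)a_i=a_S+\kappa c$. Each $\lambda_i^x$ is an affine function of $\kappa$ with slope $r_i^x$, and
\begin{equation}\label{eq:multipliers}
 \Phi_\kappa(y)=\Phi_\kappa(x)+\sum_{i\in I(x)}\lambda^x_i(\kappa)s_i(y)\qquad\text{for all }y\in\R^d .
\end{equation}

\begin{definition}[Optimal vertex of a face]
A vertex $x$ is \emph{$(W,\kappa)$-optimal} if $W\subseteq I(x)$ and $\lambda_i^x(\kappa)>0$ for all $i\in I(x)\setminus W$.
\end{definition}

By \eqref{eq:multipliers}, such a vertex is the unique minimizer of $\Phi_\kappa$ on $F_W$.

Suppose that $x$ is $(W,\kappa)$-optimal for all $\kappa$ slightly larger than some $\kappa_0\ge0$. The \emph{shadow path in $F_W$} from $(x,\kappa_0)$ is obtained as follows. Increase $\kappa$ until $\lambda_j^x(\kappa)=0$ for some $j\in I(x)\setminus W$. If this never happens, the path ends at $x$, and $S(x)\subseteq W$. Otherwise $j$ is unique by Fact~\ref{fact:generic}, and $r_j^x<0$. Relaxing $j$ gives an edge of $F_W$ on which $\Phi_\kappa$ is constant. Both $c$ and $\ell$ strictly increase along it. If the edge is a ray, the LP is unbounded and the path ends.

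Otherwise the edge leads to a vertex $y$, at which a new constraint $i$ is tight. We call this a \emph{pivot} with \emph{parameter} $\kappa$, \emph{arrival vertex} $y$ and \emph{entering constraint} $i$. Its \emph{slope} is
\begin{equation}\label{eq:slope}
 D=\frac{c^\T(y-x)}{s_i(x)}=r_i^y>0,
\end{equation}
where the second equality follows from \eqref{eq:reduced} at $y$. We have $\lambda_i^y(\kappa)=0$, and the other multipliers of $y$ at $\kappa$ equal those of $x$. Hence $y$ is $(W\cup\{i\},\kappa)$-optimal. It is also $(W,\kappa')$-optimal for all $\kappa'$ slightly larger than $\kappa$, and the path continues from $(y,\kappa)$.

\subsection{Probability Estimates}

The first estimate is an elementary case of the Kac--Rice formula (see \cite{AW09}).

\begin{lemma}[Zeros of a random affine function]\label{lem:zeros}
Let $X(\tau)=U+\tau V$ be a random affine function, and let $J$ be an open interval. Suppose that for every $\tau\in J$ the variable $X(\tau)$ has a density bounded by $\rho(\tau)$, where $\rho$ is continuous on $J$. When $V\ne0$, write $\tau^*=-U/V$. Then for every Borel function $f\ge0$,
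\[
 \E\Big[1[V\ne0,\ \tau^*\in J]\,\frac{f(\tau^*)}{|V|}\Big]\le\int_Jf(\tau)\rho(\tau)\dd\tau .
\]
\end{lemma}
\begin{proof}
For an open set $O\subseteq J$ we have
\[
 \frac{1[V\neq0,\ \tau^*\in O]}{|V|}\le\liminf_{\eps\to0}\frac1{2\eps}\int_O1\big[|X(\tau)|\le\eps\big]\dd\tau .
\]
Fatou's lemma and Fubini's theorem give the claim for the indicator of $O$. The measure $\rho(\tau)\dd\tau$ is outer regular on $J$, so the claim extends to indicators of Borel sets, and then to all $f\ge0$.
\end{proof}

The second estimate confines all quantities to an exponentially large range. Only the logarithm of this range enters our bounds. Throughout, let $M=1+4\sigma\sqrt{d\ln n}$.

\begin{lemma}[Range of the data]\label{lem:range}
Suppose that $n^{-d}\le\sigma\le1$. There are a number $B$ with $d+3\le B=O(d\log n)$ and an event $\cE$ with $\Pr[\cE]\ge1-n^{-d}$ on which the following hold.
\begin{enumerate}
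\item Every row of $(A,b)$ has norm at most $M$.
\item Every positive slack of a vertex lies in $[e^{-B},e^B]$.
\item For all $S$ and $W$, every pivot of a shadow path in $F_W$ has parameter $\kappa\in[e^{-B},e^B]$, and its arrival vertex $y$ satisfies $1+\|\lambda^y(\kappa)\|_1\le e^B$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Gaussian concentration, the noise in one row has norm above $\sigma(\sqrt{d+1}+2\sqrt{d\ln n})$ with probability at most $n^{-2d}$. So item 1 fails with probability at most $n^{-d}/2$.

Let $\delta=\sigma n^{-3d}/(8(d+1)^{3/2})$. For $|E|=d-1$ let $q_E$ be a unit vector in the kernel of $A_E$. Besides item 1, we require:
\begin{itemize}
\item[(a)] the smallest singular value is at least $\delta$ for each $A_I$ with $|I|=d$, each $(A_I,b_I)$ with $|I|=d+1$, and the restriction to $c^\perp$ of each $A_E$ with $|E|=d-1$;
\item[(b)] $|a_S^\T q_E|\ge\delta$ whenever $|E|=d-1$, $|S|\le d$ and $S\not\subseteq E$.
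\end{itemize}
If an $m\times m$ matrix has a singular value below $\delta$, then one of its rows is within $\sqrt m\,\delta$ of the span of the others. For the Gaussian matrices in (a) this has probability at most $m^{3/2}\delta/\sigma$. Given $A_E$, the number $a_S^\T q_E$ in (b) is Gaussian with variance at least $\sigma^2$, so that condition fails with probability at most $\delta/\sigma$. There are at most $4n^{2d}$ conditions, so all hold except with probability $n^{-d}/2$.

By (a), every vertex $x$ has $\|x\|\le\sqrt d\,M/\delta$, so its slacks are at most $M(1+\sqrt d\,M/\delta)$. If $j\notin I(x)$ and $I=I(x)\cup\{j\}$, then $s_j(x)=\|(A_I,b_I)(-x,1)\|\ge\delta$.

Next write $q_E=q'+\beta c$ with $q'\perp c$. From $A_Eq_E=0$ we get $\delta\|q'\|\le|\beta|\sqrt d\,M$. One of $\|q'\|$ and $|\beta|$ is at least $1/2$, so $|c^\T q_E|=|\beta|\ge\delta/(2\sqrt d\,M)$. If $E$ is the tight set of the edge of a pivot, then $a_S^\T q_E=-\kappa\,c^\T q_E\neq0$. Hence $S\not\subseteq E$ and $\delta\le\kappa\le2d^{3/2}M^2/\delta$. Finally, $\|\lambda^y(\kappa)\|_1\le\sqrt d\,(dM+\kappa)/\delta$. The logarithms of all these bounds are $O(d\log n)$ in absolute value.
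\end{proof}

\section{The Freezing Shadow Rule}\label{sec:rule}

\subsection{Description of the Rule}

One kind of pivot is inconvenient for the analysis, and the rule never samples it.

\begin{definition}[Regular pivot]
A pivot is \emph{regular} if its entering constraint is not in $S$, or if at least two constraints of $S$ have positive slack at its arrival vertex.
\end{definition}

For each $T\in\{1,2,4,\dots\}$ the rule uses integers $m_{T,1},\dots,m_{T,d}$, drawn independently and uniformly from $[T]$. These are its only random choices. They are drawn once and shared by all rounds and all starting vertices.

\paragraph{A round with threshold $T$ from a non-optimal vertex $u$.}
Set $S=S(u)$, which defines $\ell$ and $\Phi_\kappa$ for the whole round. Set $x=u$, $\kappa_0=0$ and $W=\emptyset$. For $t=1,\dots,|S|$ do the following.
\begin{enumerate}
\item \emph{Lookahead.} Compute the shadow path in $F_W$ from $(x,\kappa_0)$ until it ends or contains $T$ regular pivots.
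\item If it ends with fewer than $T$ regular pivots, walk to its end and stop. The round \emph{succeeds}.
\item Otherwise take its regular pivot number $m_{T,t}$. Let this pivot have parameter $\kappa$, arrival vertex $y$, entering constraint $i$ and slope $D$. Put $N=1+\sum_{j\in I(x)\setminus W}\lambda^x_j(\kappa_0)$. The pivot is \emph{fast} if
\begin{equation}\label{eq:fast}
 (\kappa-\kappa_0)\,D\le\sqrt n\,N,
\end{equation}
and \emph{slow} otherwise.
\begin{itemize}
\item If it is fast, walk along the path to $y$, add $i$ to $W$, and set $x=y$ and $\kappa_0=\kappa$.
\item If it is slow, stay at $x$, and add to $W$ the index $k\in I(x)\setminus W$ that maximizes $s_k(y)$. Ties go to the smallest index.
\end{itemize}
\end{enumerate}
An index added to $W$ is called \emph{frozen}. If $|S|$ indices get frozen, the round \emph{fails}.

\paragraph{The rule.}
Start with $T=1$. Run rounds, each from the vertex where the previous one stopped, until an optimal vertex or an improving ray is found. Double $T$ after each failed round.

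\subsection{Deterministic Properties}

\begin{lemma}[Correctness and cost]\label{lem:det}
Rounds are well defined, and every edge that they walk strictly increases $c^\T x$. Let $T^*$ be the least power of two such that, with threshold $T^*$, no round from any vertex fails. Then $T^*\le2n^d$ and $\max_u\piv(u)\le4d^3T^*$.
\end{lemma}
\begin{proof}
At the start of a round, $\lambda^u_j(\kappa)=1[j\in S]+\kappa r^u_j$. These numbers are positive for small $\kappa>0$, so the first lookahead is defined. Freezing a constraint that is tight at $x$ preserves optimality of $x$. Together with Section~\ref{sec:shadow}, this shows that all later lookaheads are defined and that all walked edges are improving. A shadow path has fewer than $n^d$ pivots, so no round fails when $T\ge n^d$.

Let $p=|S|$. We claim that at most $p$ consecutive pivots are irregular. At any arrival vertex we have $\ell>0$. So after an irregular pivot exactly one constraint of $S$ has positive slack. If the next pivot is also irregular, it exchanges two constraints of $S$, and the tight constraints outside $S$ do not change. Within a run of irregular pivots, an arrival vertex is therefore determined by its one non-tight constraint of $S$. The arrival vertices are distinct, which proves the claim.

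Hence a lookahead has at most $(p+1)T$ pivots, and a round computes at most $d(d+1)T$. A successful round finds an improving ray or ends at a vertex $x$ with $|S(x)|\le|W|<p$. So at most $d$ rounds are run with any one threshold, and they compute at most $2d^3T$ pivots. The threshold never exceeds $T^*$, and summing over thresholds gives the lemma.
\end{proof}

\section{Smoothed Complexity Upper Bound}

The main technical statement is that the failure probability of a round decays exponentially in the size of its improving set. For $B$ as in Lemma~\ref{lem:range}, let
\[
 q_T=\frac{13\,BMd\sqrt n}{\sigma T}.
\]

\begin{lemma}[A round rarely fails]\label{lem:round}
Suppose that $n^{-d}\le\sigma\le1$. Fix $T$ and a set $S\subseteq[n]$ of size $p\in[d]$. The probability that $\cE$ holds, that some vertex $u$ has $S(u)=S$, and that the round from $u$ with threshold $T$ fails is at most $3B\,(nq_T)^p$.
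\end{lemma}

We first derive the main theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:det} it suffices to bound $4d^3\,\E[T^*]$. If $\sigma<n^{-d}$, then $T^*\le2/\sigma$ and we are done. Otherwise let $\mathcal B_T$ be the event that the round with threshold $T$ fails from some vertex. By Lemma~\ref{lem:round} and a union bound over $S$,
\[
 \Pr[\mathcal B_T]\le n^{-d}+\min\Big(1,\ 3B\sum_{p=1}^d(n^2q_T)^p\Big)\le n^{-d}+6Bn^2q_T .
\]
For the last step, sum the geometric series if $n^2q_T\le1/2$, and use the bound $1$ otherwise.

With sums running over powers of two, $T^*=1+\sum_{T<T^*}T$. Each $T<T^*$ satisfies $T<n^d$, and $\mathcal B_T$ holds for it. Therefore
\[
 \E[T^*]\le1+\sum_{T<n^d}T\Pr[\mathcal B_T]
 \le3+(1+d\log_2n)\,\frac{78\,B^2Md\,n^{5/2}}{\sigma}.
\]
Now substitute $B=O(d\log n)$ and $M/\sigma=\sigma^{-1}+4\sqrt{d\ln n}$.
\end{proof}

It remains to prove Lemma~\ref{lem:round}. Section~\ref{sec:noise} isolates the Gaussian vector that belongs to each freeze, and Section~\ref{sec:measure} defines the reference measure. Sections~\ref{sec:fast} and~\ref{sec:slow} treat the two kinds of pivots, and Section~\ref{sec:combine} combines them.

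Throughout, we fix $T$, $S$ and a sequence of distinct indices $k_1,\dots,k_p\in[n]$. We bound the probability that the round freezes exactly these indices in this order. Let $W_t=\{k_1,\dots,k_t\}$.

\subsection{The Noise Seen by a Face}\label{sec:noise}

Let $v_i=(-a_i,b_i)\in\R^{d+1}$, so that $s_i(y)=v_i^\T(y,1)$. Let $V_t$ be the orthogonal complement of $v_{k_1},\dots,v_{k_t}$, and let $\pi_t$ be the orthogonal projection onto $V_t$. For $0\le t\le p$, let $\cG_t$ be the sigma-algebra generated by
\[
 \pi_0(v_{k_1}),\ \dots,\ \pi_{t-1}(v_{k_t})\qquad\text{and}\qquad\pi_t(v_i)\quad(i\notin W_t).
\]
The first group of vectors determines $V_1,\dots,V_t$. The generators of $\cG_{t+1}$ are functions of those of $\cG_t$, so
\[
 \cG_0\supseteq\cG_1\supseteq\dots\supseteq\cG_p .
\]

The sigma-algebra $\cG_t$ determines $H_{W_t}=\{y:(y,1)\in V_t\}$ and the restrictions of all slacks to it. By \eqref{eq:multipliers}, it therefore determines the vertices of $F_{W_t}$, their multipliers outside $W_t$, and all shadow paths in $F_{W_t}$.

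For the rest of this subsection and the next three, fix $t<p$ and abbreviate
\[
 W=W_t,\qquad k=k_{t+1},\qquad W'=W\cup\{k\},\qquad\alpha=\|\pi_t(v_k)\|.
\]
Almost surely $\alpha>0$, and on $\cE$ we have $\alpha\le M$.

\begin{lemma}[Fresh Gaussian vector]\label{lem:fresh}
For $i\notin W'$ there are random variables $g_i$ and affine functions $\tilde s_i$ such that
\begin{equation}\label{eq:split}
 s_i(y)=\tilde s_i(y)+g_i\,\frac{s_k(y)}{\alpha}\qquad\text{for all }y\in H_W .
\end{equation}
The number $\alpha$, the space $H_W$, the functions $\tilde s_i$ and the restriction of $s_k$ to $H_W$ are $\cG_{t+1}$-measurable. Given $\cG_{t+1}$, the $g_i$ are independent Gaussians of variance $\sigma^2$.
\end{lemma}
\begin{proof}
Let $\phi=\pi_t(v_k)/\alpha$. Then $V_t$ is the orthogonal sum of $V_{t+1}$ and $\R\phi$, and $s_k(y)=\alpha\,\phi^\T(y,1)$ on $H_W$. So \eqref{eq:split} and the measurability claims hold with $g_i=v_i^\T\phi$ and $\tilde s_i(y)=\pi_{t+1}(v_i)^\T(y,1)$.

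Condition on the rows in $W'$. The other rows are still independent spherical Gaussians, and $\phi\perp V_{t+1}$. So after conditioning also on all $\pi_{t+1}(v_i)$, the $g_i$ are independent Gaussians with means $\E[v_i]^\T\phi$ and variance $\sigma^2$. We have now conditioned on at least $\cG_{t+1}$. The resulting law depends only on $\phi$, which is $\cG_{t+1}$-measurable, so it is also the law given $\cG_{t+1}$.
\end{proof}

\subsection{A Reference Measure on the Path Parameter}\label{sec:measure}

The state of a round is determined by $W$ and $\kappa_0$. The next definition lists the states that can occur.

\begin{definition}[Admissible parameter]
The value $\kappa_0=0$ is \emph{admissible for $W$} if some vertex $x$ with $\ell(x)=0$ is $(W,\kappa)$-optimal for all small $\kappa>0$. A value $\kappa_0\in[e^{-B},e^B]$ is \emph{admissible for $W$} if some vertex $x$ with $\ell(x)>0$ is $(W,\kappa_0)$-optimal and
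\[
 N_W(\kappa_0):=1+\sum_{j\in I(x)\setminus W}\lambda^x_j(\kappa_0)
\]
is at most $e^B$. In both cases $x$ is unique, and we denote it by $x_W(\kappa_0)$. The same formula defines $N_W(0)=1+|S\setminus W|\le d+1$.
\end{definition}

\begin{definition}[Reference measure]
The random measure $\mu_W$ is concentrated on the admissible parameters for $W$. It has an atom of mass $1$ at $0$ if $0$ is admissible, and density $1/(\kappa N_W(\kappa))$ at each admissible $\kappa>0$.
\end{definition}

These definitions apply to every $W_t$, including $W_p$. The measure $\mu_{W_t}$ is $\cG_t$-measurable. Its total mass is at most $1+2B\le3B$, because $N_W\ge1$.

Now run one step of a round from the state $(W,\kappa_0,x_W(\kappa_0))$, for an admissible $\kappa_0$. Suppose that the lookahead contains $T$ regular pivots. One of them, with parameter $\kappa$ and arrival vertex $y$, is called \emph{relevant} if
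\begin{itemize}
\item sampling it would freeze the index $k$, and $\alpha\le M$;
\item in case it is fast, $\kappa$ is admissible for $W'$;
\item in case it is slow, $s_k(y)\in[e^{-B},e^B]$.
\end{itemize}
If $\kappa_0$ is not admissible, or the lookahead ends early, no pivot is relevant. For a function $f\ge0$ on $[0,\infty)$, define
\[
 K_t^{\mathrm{fast}}f(\kappa_0)=\frac1T\sum_{\text{relevant fast pivots}}f(\kappa),
 \qquad
 K_t^{\mathrm{slow}}f(\kappa_0)=\frac1T\sum_{\text{relevant slow pivots}}f(\kappa_0).
\]
Their sum is the average of $f$ at the next parameter of the round, where samples that are not relevant count as zero.

We will apply these operators to random functions. Call $f$ a \emph{$\cG_t$-function} if it is nonnegative and jointly measurable with respect to $\cG_t$ and its argument. If $f$ is a $\cG_{t+1}$-function, then $K_t^{\mathrm{fast}}f$ and $K_t^{\mathrm{slow}}f$ are $\cG_t$-functions.

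\subsection{Freezing After a Fast Pivot}\label{sec:fast}

\begin{lemma}[Fast pivots]\label{lem:fast}
For every $\cG_{t+1}$-function $f$,
\[
 \E\int K_t^{\mathrm{fast}}f\dd\mu_W\le\frac{9BMd\sqrt n}{\sigma T}\;\E\int f\dd\mu_{W'} .
\]
\end{lemma}

We first bound, for any data, the measure of the states from which a given pivot is fast.

\begin{lemma}[States preceding a fast pivot]\label{lem:window}
For all $\kappa,\eta>0$,
\[
 \mu_W\big(\{\kappa_0<\kappa:\ \kappa-\kappa_0\le\eta N_W(\kappa_0)\}\big)\le\frac{7B\eta}{\kappa}.
\]
\end{lemma}
\begin{proof}
The atom at $0$ is in the set only if $\kappa\le\eta(d+1)$, so it contributes at most $(d+1)\eta/\kappa$.

For $0<\kappa_0\le\kappa/2$ in the set, we have $1/N_W(\kappa_0)\le2\eta/\kappa$. The integral of $1/\kappa_0$ over $[e^{-B},e^B]$ is $2B$, so these points contribute at most $4B\eta/\kappa$.

For $\kappa_0>\kappa/2$ in the set, put $\tau=\kappa-\kappa_0$. Then $\tau\le\eta e^B$ and $1/N_W(\kappa_0)\le\min(1,\eta/\tau)$. These points contribute at most
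\[
 \frac2\kappa\int_0^{\eta e^B}\min(1,\eta/\tau)\dd\tau=\frac{2(1+B)\eta}{\kappa}.
\]
The total is at most $(6B+d+3)\eta/\kappa\le7B\eta/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Condition on $\cG_{t+1}$. We may assume $\alpha\le M$, since otherwise no pivot is relevant. We may also assume that $f$ vanishes at parameters that are not admissible for $W'$, since this changes neither side.

For each vertex $y$ of $F_{W'}$ with $\ell(y)>0$, let $J_y$ be the open interval of all $\kappa>0$ for which $y$ is $(W',\kappa)$-optimal. The vertices and intervals are fixed by the conditioning, and the intervals are pairwise disjoint.

A relevant fast pivot has entering constraint $k$ and arrives at such a vertex $y$. By Section~\ref{sec:shadow}, its parameter is the zero $\kappa_y$ of the affine function $\lambda^y_k$, this zero lies in $J_y$, and its slope is $D=r_k^y$. Different pivots of a path have different arrival vertices. We integrate over $\kappa_0$, and use \eqref{eq:fast} and Lemma~\ref{lem:window} with $\eta=\sqrt n/|r^y_k|$. This gives
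\begin{equation}\label{eq:fastsum}
 \int K_t^{\mathrm{fast}}f\dd\mu_W\le\frac{7B\sqrt n}{T}\sum_y1[\kappa_y\in J_y]\,\frac{f(\kappa_y)}{\kappa_y\,|r_k^y|}.
\end{equation}

Next we find the law of $\lambda_k^y(\kappa)$. The multipliers $\lambda^y_j(\kappa)$ with $j\in I(y)\setminus W'$ are fixed by the conditioning. Set $\lambda_j^y=0$ for $j\notin I(y)$, and define the fixed vector
\[
 z(\kappa)=\big(1[j\in S]-\lambda^y_j(\kappa)\big)_{j\notin W'} .
\]
Choose a fixed direction parallel to $H_W$ in which $s_k$ grows at rate $1$, and differentiate \eqref{eq:multipliers} for the vertex $y$ in this direction. By \eqref{eq:split},
\[
 \lambda_k^y(\kappa)=\beta(\kappa)+\frac1\alpha\sum_{j\notin W'}z_j(\kappa)\,g_j
\]
for a fixed affine function $\beta$. So $\lambda_k^y(\kappa)$ is Gaussian with standard deviation $\sigma\|z(\kappa)\|/\alpha$.

Since $\ell(y)>0$, some $j\in S$ is not tight at $y$. This $j$ has $z_j=1$, so $\|z(\kappa)\|\ge1$. For admissible $\kappa\in J_y$ it follows that
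\[
 N_{W'}(\kappa)\le1+d+\sqrt d\,\|z(\kappa)\|\le3d\,\|z(\kappa)\| .
\]
We apply Lemma~\ref{lem:zeros} on $J_y$ with $\rho(\kappa)=M/(\sqrt{2\pi}\,\sigma\|z(\kappa)\|)$, and sum over $y$. The conditional expectation of the sum in \eqref{eq:fastsum} is then at most
\[
 \frac{3dM}{\sqrt{2\pi}\,\sigma}\sum_y\int_{J_y}\frac{f(\kappa)}{\kappa N_{W'}(\kappa)}\dd\kappa
 \le\frac{3dM}{\sqrt{2\pi}\,\sigma}\int f\dd\mu_{W'} .
\]
The lemma follows because $21/\sqrt{2\pi}\le9$.
\end{proof}

\subsection{Freezing After a Slow Pivot}\label{sec:slow}

\begin{lemma}[Slow pivots]\label{lem:slow}
For every $\cG_{t+1}$-function $f$,
\[
 \E\int K_t^{\mathrm{slow}}f\dd\mu_W\le\frac{4BMd\sqrt n}{\sigma T}\;\E\int f\dd\mu_{W'} .
\]
\end{lemma}
\begin{proof}
Let $Z(\kappa_0)$ be the number of relevant slow pivots from $\kappa_0$. If $Z(\kappa_0)>0$, then $k$ is tight at $x_W(\kappa_0)$. In that case $\kappa_0$ is admissible for $W'$, with the same vertex, and $N_{W'}(\kappa_0)\le N_W(\kappa_0)$. Hence
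\[
 \int K_t^{\mathrm{slow}}f\dd\mu_W\le\frac1T\int f(\kappa_0)Z(\kappa_0)\dd\mu_{W'}(\kappa_0).
\]
Condition on $\cG_{t+1}$, assume $\alpha\le M$, and fix a parameter $\kappa_0$ that is admissible for $W'$. By Fubini's theorem it suffices to prove that
\begin{equation}\label{eq:slowgoal}
 \E[Z(\kappa_0)\mid\cG_{t+1}]\le\frac{4BMd\sqrt n}{\sigma}.
\end{equation}
The vertex $x=x_{W'}(\kappa_0)$ is fixed by the conditioning. We measure progress along the path by the affine function
\[
 G(y)=\Phi_{\kappa_0}(y)-\Phi_{\kappa_0}(x),\qquad y\in H_W .
\]

\paragraph{Step 1: the entering slack changes slowly with $G$.}
Consider a relevant slow pivot with parameter $\kappa$, arrival vertex $y$, entering constraint $i$ and slope $D$. Write $\gamma=G(y)$ and $N=N_W(\kappa_0)$. By \eqref{eq:multipliers} and the choice of $k$ in a slow step,
\[
 0\le\gamma=\sum_{j\in I(x)\setminus W}\lambda_j^x(\kappa_0)s_j(y)\le Ns_k(y)\le e^{2B}.
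\]
Also $Ns_k(y)\ge e^{-B}$, so $2Ns_k(y)\ge\gamma+e^{-B}$.

On the edge of the pivot $\Phi_\kappa$ is constant, so $G$ changes at $\kappa-\kappa_0$ times the rate of the objective $c$. By \eqref{eq:slope}, and since \eqref{eq:fast} fails, the derivative along this edge satisfies
\begin{equation}\label{eq:slowrate}
 \Big|\frac{\mathrm ds_i}{\mathrm dG}\Big|=\frac1{(\kappa-\kappa_0)D}<\frac1{\sqrt n\,N}\le\frac{2s_k(y)}{\sqrt n\,(\gamma+e^{-B})}.
\end{equation}

\paragraph{Step 2: isolating the noise of the entering constraint.}
We have $i\notin W'$, because $s_k(y)>0$. If $i\notin S$, let $R=\{i\}$. If $i\in S$, regularity provides an index $i'\in S\setminus\{k\}$ with $s_{i'}(y)>0$. We take the least such index and let $R=\{i,i'\}$. In both cases $R$ is disjoint from $W'$, and no constraint of $R$ is tight on the whole edge. Call $(i,R)$ the \emph{label} of the pivot. There are at most $n+d(d-1)\le nd$ possible labels.

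Fix a label. Condition further on all $g_j$ with $j\notin R$, and also on $g_i+g_{i'}$ if $|R|=2$. By \eqref{eq:split}, this fixes all slacks outside $R$ as functions on $H_W$. It also fixes $\ell$, and therefore $G$ and every $\Phi_\kappa$. The variable $g_i$ is still Gaussian, with variance at least $\sigma^2/2$.

\paragraph{Step 3: the path without the constraints of $R$.}
Call a set $E\subseteq[n]\setminus(W'\cup R)$ of size $d-1-|W|$ a \emph{candidate} if $H_{W\cup E}$ is a line on which $c$ is not constant, and if there are $\kappa>\kappa_0$ and positive numbers $\lambda_j$ with
\begin{equation}\label{eq:candidate}
 \Phi_\kappa=\text{constant}+\sum_{j\in E}\lambda_js_j\qquad\text{on }H_W .
\end{equation}
On this line $\Phi_\kappa$ is constant, so $G$ is injective. Let $y_E(\gamma)$ be the point of the line with $G=\gamma$. Let $J_E$ be the open interval of all $\gamma$ such that $s_j(y_E(\gamma))>0$ for every $j\notin W\cup E\cup R$. In particular, $s_k(y_E(\gamma))>0$ on $J_E$. The candidates, their lines and their intervals are fixed by the conditioning.

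The intervals $J_E$ are pairwise disjoint. To see this, let $\gamma\in J_E$ and consider
\[
 Q_\gamma=\{y\in H_W:\ G(y)=\gamma,\ s_j(y)\ge0\text{ for all }j\notin R\}.
\]
On $Q_\gamma$ we have $(\kappa-\kappa_0)c^\T y=\text{constant}-\Phi_\kappa(y)$. So by \eqref{eq:candidate}, $y_E(\gamma)$ is the unique maximizer of $c$ on $Q_\gamma$. The set $E$ consists of the constraints outside $W\cup R$ that are tight at this maximizer. Thus $\gamma$ determines $E$.

\paragraph{Step 4: counting.}
Take a relevant slow pivot with the fixed label. The constraints outside $W$ that are tight on its edge form a candidate $E$, and different pivots give different candidates. Its arrival vertex is $y_E(\gamma)$, where $\gamma\in J_E$ is the zero of the affine function
\[
 X_E(\gamma)=s_i(y_E(\gamma))=\tilde s_i(y_E(\gamma))+g_i\,\frac{s_k(y_E(\gamma))}{\alpha}.
\]
For $\gamma\in J_E$, the density of $X_E(\gamma)$ is at most
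\[
 \rho_E(\gamma)=\frac{M}{\sqrt\pi\,\sigma\,s_k(y_E(\gamma))}.
\]
Define
\[
 h_E(\gamma)=1[0\le\gamma\le e^{2B}]\,\frac{2s_k(y_E(\gamma))}{\sqrt n\,(\gamma+e^{-B})}.
\]
By \eqref{eq:slowrate}, the zero that belongs to our pivot satisfies $h_E(\gamma)/|X_E'|\ge1$. By Lemma~\ref{lem:zeros} and Step 3, the expected number of relevant slow pivots with the fixed label is therefore at most
\[
 \sum_E\int_{J_E}h_E(\gamma)\rho_E(\gamma)\dd\gamma
 \le\frac{2M}{\sqrt{\pi n}\,\sigma}\int_0^{e^{2B}}\frac{\mathrm d\gamma}{\gamma+e^{-B}}
 \le\frac{2M(3B+1)}{\sqrt{\pi n}\,\sigma}\le\frac{4BM}{\sqrt n\,\sigma}.
\]
Summing over the at most $nd$ labels proves \eqref{eq:slowgoal}.
\end{proof}

\subsection{Combining the Freezes and Proof of Lemma~\ref{lem:round}}\label{sec:combine}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Define functions backwards along the sequence $k_1,\dots,k_p$ by
\[
 f_p=1,\qquad f_t=K_t^{\mathrm{fast}}f_{t+1}+K_t^{\mathrm{slow}}f_{t+1}\quad(t=p-1,\dots,0).
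\]
Each $f_t$ is a $\cG_t$-function. Lemmas~\ref{lem:fast} and~\ref{lem:slow} give
\[
 \E\int f_t\dd\mu_{W_t}\le q_T\;\E\int f_{t+1}\dd\mu_{W_{t+1}} .
\]
Since $\mu_{W_p}$ has total mass at most $3B$, we obtain $\E\int f_0\dd\mu_{\emptyset}\le3B\,q_T^p$.

Now fix data $(A,b)$ that satisfy $\cE$ and have a vertex $u$ with $S(u)=S$. This vertex is unique by Fact~\ref{fact:improving}. The parameter $0$ is admissible for $\emptyset$, with $x_\emptyset(0)=u$. By Lemma~\ref{lem:range}, all states of the round from $u$ are admissible, and a sampled pivot that freezes $k_{t+1}$ after $k_1,\dots,k_t$ is relevant. The integers $m_{T,1},\dots,m_{T,p}$ are uniform and independent of each other and of the data. Hence the probability over these integers that the round freezes $k_1,\dots,k_p$ in this order equals $f_0(0)$.

The measure $\mu_\emptyset$ has a unit atom at $0$, so $f_0(0)\le\int f_0\dd\mu_\emptyset$. Taking the expectation over the data, the event of the lemma occurs with this sequence of frozen indices with probability at most $3Bq_T^p$. A failed round freezes $p$ distinct indices, and there are at most $n^p$ such sequences.
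\end{proof}

\begin{thebibliography}{99}

\bibitem{AW09} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{BH25} E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. FOCS 2025. arXiv:2504.04197.

\bibitem{BV04} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. STOC 2004.

\bibitem{BX26} A. E. Black and L. Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628, 2026.

\bibitem{BDGHL} G. Bonnet, D. Dadush, U. Grupel, S. Huiberts and G. Livshyts. Asymptotic bounds on the combinatorial diameter of random polytopes. SoCG 2022. arXiv:2112.13027.

\bibitem{Bor87} K. H. Borgwardt. \emph{The Simplex Method: A Probabilistic Analysis}. Springer, 1987.

\bibitem{DH18} D. Dadush and S. Huiberts. A friendly smoothed analysis of the simplex method. STOC 2018. arXiv:1711.05667.

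\bibitem{GS55} S. Gass and T. Saaty. The computational algorithm for the parametric objective function. \emph{Naval Research Logistics Quarterly} 2, 1955.

\bibitem{HLZ} S. Huiberts, Y. T. Lee and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. \emph{TheoretiCS}, Article 23, 2025. arXiv:2211.11860.

\bibitem{Kal92a} G. Kalai. A subexponential randomized simplex algorithm. STOC 1992.

\bibitem{Kal92b} G. Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. \emph{Discrete \& Computational Geometry} 8, 1992.

\bibitem{KK92} G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bulletin of the AMS} 26, 1992.

\bibitem{KS06} J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. STOC 2006.

\bibitem{KM72} V. Klee and G. J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}. Academic Press, 1972.

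\bibitem{MSW96} J. Matou\v sek, M. Sharir and E. Welzl. A subexponential bound for linear programming. \emph{Algorithmica} 16, 1996.

\bibitem{McM70} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.

\bibitem{NSS} H. Narayanan, R. Shah and N. Srivastava. A spectral approach to polytope diameter. ITCS 2022. arXiv:2101.12198.

\bibitem{ST04} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM} 51, 2004.

\bibitem{Ver09} R. Vershynin. Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method. \emph{SIAM Journal on Computing} 39, 2009.

\end{thebibliography}

\end{document}
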